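# De-anonymizability Without a Network Model: An Approximate Converse to the Orbit Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In seedless de-anonymization, an attacker must match the nodes of two independent edge samples of a hidden $n$-node network $G$, taken at known rates $s_1,s_2$. Miao, Wang, Fu and Lin showed that orbit counts bound the expected number of correct matches, with equality when no edge is lost. We prove an approximate converse that holds under sampling, for every network. We define a *sampled orbit number* $\mathrm{Orb}_\varepsilon(G,t)$, which measures the symmetry of rate-$t$ samples when an $\varepsilon$ fraction of their edges may be changed. If $s_1s_2\ge C\varepsilon^{-12}t\log(e/t)$, then a single attack, with no model of $G$, matches at least $\mathrm{Orb}_\varepsilon(G,t)-\varepsilon n-1$ nodes in expectation. No attack exceeds $\mathrm{Orb}_0(G,s_1)$. Up to $\varepsilon n+1$ nodes, our attack therefore does as well as an attacker who knows $G$ exactly and faces a rate-$t$ sample in which the publisher may edit an $\varepsilon$ fraction of the edges. For small fixed $\varepsilon$ and equal rates, both the logarithm and the allowance for edits are necessary. The attack uses exhaustive search and is not efficient.

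## 1 INTRODUCTION

Removing names from a social network may fail to protect its users, because an attacker can align it with a second network in which the names are visible [2]. In the standard seedless model [3], both networks are random edge samples of an underlying network $G$. Most of the theory assumes that $G$ comes from a specified random graph model.

Miao, Wang, Fu and Lin [1] asked which properties of an arbitrary network determine how many users can be re-identified, and proposed symmetry as the answer. When both samples equal $G$, the optimal expected number of correct matches is the number of orbits of $G$. Under partial sampling, they bound it from above by the orbit counts of the samples, and give an exact formula that requires a prior on $G$.

Two questions remain. *Does a lack of symmetry make a sampled network vulnerable? Can an attacker exploit this without knowing how the network was generated?* Ordinary orbits cannot settle the first question, since sampling can destroy whatever distinguishes two nodes. The second is delicate because the attacker does not know $G$, and so does not know its symmetries either. Among the $n!$ matchings, a false one may fit the samples by chance.

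We answer both questions positively for a notion of symmetry that accounts for sampling and tolerates a few edits. Our main contributions are:

1. We define the sampled orbit number $\mathrm{Orb}_\varepsilon(G,t)$. It is the ordinary orbit count when $t=1$ and $\varepsilon=0$. Up to a factor of two in $\varepsilon$, it is also the accuracy of an attacker who knows $G$, against the best publisher with edit budget $\varepsilon$.

2. When $s_1s_2\ge C\varepsilon^{-12}t\log(e/t)$, we construct one attack whose expected number of correct matches satisfies, for every network $G$,
$$\mathrm{Orb}_\varepsilon(G,t)-\varepsilon n-1\ \le\ \text{accuracy}\ \le\ \mathrm{Orb}_0(G,s_1).$$
The upper bound holds for all attacks. The result is non-asymptotic, assumes nothing about degrees or clustering, and covers networks in which only some nodes can be identified.

3. For fixed rates and tolerance, we replace the lower bound by one involving only approximate automorphisms of $G$. This requires average degree at least a large constant times $\log(\Delta+1)+\sqrt{\log n}$, where $\Delta$ is the maximum degree.

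4. For $\varepsilon\le1/40$ and $s_1=s_2$, we show that the order $t\log(1/t)$ is optimal, and that $\mathrm{Orb}_\varepsilon$ cannot be replaced by $\mathrm{Orb}_0$ in the lower bound.

The proof uses the orbits of small samples in two ways. Nodes in small orbits have so few candidate matchings that all of them can be tested reliably. Large orbits force the *distribution* of the remaining, unlabeled part of a sample to be learnable from one observation.

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 proves the main result. Section 5 contains two case studies, and Section 6 concludes. Three proofs are given in the technical report after the references.

## 2 RELATED WORK

### 2.1 De-anonymization Algorithms

Efficient algorithms are known for sufficiently correlated Erdős–Rényi graphs; see [11]. Rácz and Sridhar [9] analyze the $k$-core estimator for inhomogeneous random graphs. They assume independent edges with probabilities at most $n^{-a+o(1)}$, for some $a>1/2$.

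The closest general result is due to Vassaux [10]. For arbitrary sequences of correlated graphs, his estimator asymptotically matches as many nodes as have balanced load in the intersection graph above a *self-overlap* parameter of the union graph. He proves a converse for a class of sparse inhomogeneous random graphs. Self-overlap is one threshold for the whole network, so a dense symmetric part of linear size can remove the guarantee for all sparser nodes. Our guarantee instead compares with an attacker who knows $G$, on each finite network.

### 2.2 De-anonymizability

For Erdős–Rényi graphs, recovery thresholds are studied in [4, 5, 6, 8], and the recoverable fraction in [7]. We do not improve these model-specific thresholds. Our theorem pays a logarithm for covering all networks, and Section 5.2 shows that this cost is real. The accuracy measure and its expression as a maximum diagonal sum come from [1].

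### 2.3 Symmetry and De-anonymization

Automorphisms of the intersection graph underlie the impossibility proofs in [4, 8]. Approximate automorphisms are studied in [12, 13], and editing a network to create symmetry is proposed as a defense in [14].

Several of our tools are borrowed. Listing hypotheses from small subsamples and then testing them follows sample compression [18]. Counting matchings along a stabilizer chain is standard in graph isomorphism. Our search for a stable set of nodes resembles the pinning argument of [17]. The resampling coupling in Proposition 4.3 is adapted from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [15]; see also [16]. Here we need the further conclusion that the resampled set is nearly uniform inside the observed set.

## 3 PRELIMINARY DEFINITIONS AND CONCEPTS

### 3.1 De-anonymization Problem

Let $G=(V,E)$ and $n=|V|$. We identify graphs on $V$ with their edge sets. For a set $F$, let $F(p)$ be the law of the subset that keeps each element independently with probability $p$. Symmetric difference is written $\triangle$, and logarithms are natural.

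Draw $G_1\sim E(s_1)$ and $G_2\sim E(s_2)$ independently. The attacker sees $G_2$ and $\sigma_0^{-1}G_1$, where the true mapping $\sigma_0$ is an independent uniform permutation. An *attack* $\mathcal A$ is a randomized rule that outputs a permutation. Its accuracy $\mathrm{acc}(\mathcal A,G)$ is the expected number of nodes on which the output agrees with $\sigma_0$.

### 3.2 De-anonymizability

For a partial injection $c$ of $V$, let $P_c$ be the $0$–$1$ matrix with ones at the positions $(v,c(v))$. The maximum diagonal sum of a nonnegative matrix is
$$h(M)=\max_\sigma\langle P_\sigma,M\rangle=\max_{X\text{ doubly stochastic}}\langle X,M\rangle .$$
The second equality is Birkhoff's theorem. The function $h$ is convex and subadditive. If $M$ is the posterior mean of $P_{\sigma_0}$, the best conditional accuracy is $h(M)$. This is the de-anonymizability of [1].

We compare our attack with the following benchmark. Throughout, $t\in(0,1]$ and $m=t|E|$.

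**Definition 3.1 (Informed de-anonymizability).** A publisher who knows $G$ receives $S\sim E(t)$ and turns it into a random graph $R$ with $\mathbb E|S\triangle R|\le\varepsilon m$. It releases $R$ under a uniform relabeling. The attacker knows $G$ and the publisher's rule. Let $D_\varepsilon(G,t)$ be the attacker's optimal accuracy, minimized over such rules.

### 3.3 Symmetry

**Definition 3.2 (Sampled orbit number).** A *$(t,\varepsilon)$-symmetry* of $G$ is a random triple $(S,S',\pi)$, where $S$ and $S'$ each have law $E(t)$, $\pi$ is a permutation, and
$$\mathbb E|\pi S\triangle S'|\le\varepsilon m .$$
Any dependence within the triple is allowed. Define
$$\mathrm{Orb}_\varepsilon(G,t)=\min\ \mathbb E\,h\big(\mathbb E[P_\pi\mid S]\big),$$
where the minimum is over all $(t,\varepsilon)$-symmetries.

Write $\mathrm{Orb}(G)$ for the number of node orbits of $\mathrm{Aut}(G)$.

**Proposition 3.3.** *For every $G$, $t$ and $\varepsilon\ge0$:*

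*(a) $\mathrm{Orb}_\varepsilon(G,t)$ is at most $\mathrm{Orb}(G)$, and at most $\mathbb E\,\mathrm{Orb}(S)$ for $S\sim E(t)$.*

*(b) $\mathrm{Orb}_0(G,1)=\mathrm{Orb}(G)$.*

*(c) $\mathrm{Orb}_{2\varepsilon}(G,t)\le D_\varepsilon(G,t)\le \mathrm{Orb}_\varepsilon(G,t)$.*

*Proof.* The mean matrix of a uniform element of a permutation group equals $1/|O|$ on $O\times O$ for each orbit $O$, and zero elsewhere. Its maximum diagonal sum is the number of orbits. For (a), take $\pi$ uniform in $\mathrm{Aut}(G)$ or in $\mathrm{Aut}(S)$, and put $S'=\pi S$.

For (b), a $(1,0)$-symmetry has $\pi\in\mathrm{Aut}(G)$. The inner product of $P_\pi$ with the mean matrix of $\mathrm{Aut}(G)$ is then $\mathrm{Orb}(G)$. Hence $h(\mathbb EP_\pi)\ge\mathrm{Orb}(G)$.

For the left side of (c), fix a publisher and let $Y=\sigma^{-1}R$ be its release. Given $Y$, draw an independent copy $(S',R',\sigma')$ of $(S,R,\sigma)$. Then $\pi=\sigma'\sigma^{-1}$ maps $R$ to $R'$, so $(S,S',\pi)$ is a $(t,2\varepsilon)$-symmetry. Given $(Y,\sigma,S)$, the mean of $P_\pi$ is a row permutation of $\mathbb E[P_\sigma\mid Y]$. Convexity of $h$ gives the inequality.

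For the right side, fix a $(t,\varepsilon)$-symmetry. A publisher holding $S'$ draws $(S,\pi)$ conditionally on it and uses $R=\pi S$. The release is $\tau^{-1}S$, where $\tau=\pi^{-1}\sigma$ is uniform and independent of the triple. Even an attacker told $(S,\tau)$ has optimal accuracy only $\mathbb E\,h(\mathbb E[P_\pi\mid S])$. □

We will use three standard estimates, proved in Part A of the technical report.

**Lemma 3.4.**

*(a) Let $\phi$ be a function of independent Bernoulli$(p_i)$ variables, and suppose that changing variable $i$ changes $\phi$ by at most $\ell_i$. If $\max\ell_i\le1/\mu$ and $\sum p_i\ell_i^2\le2/\mu$, then $\mathbb P(|\phi-\mathbb E\phi|>x)\le2e^{-x^2\mu/8}$ for $0<x\le1$.*

*(b) For $0<\lambda\le1$, any law $\nu$ on subsets of $B$ can be coupled to $B(p)$ with expected symmetric difference at most $\mathrm{KL}(\nu\|B(p))/\lambda+\lambda p|B|$.*

*(c) Let $S\sim E(p)$ and let $\mathcal F$ be a fixed nonempty family of subsets of $E$. Then*
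$$\mathbb E\max_{F\in\mathcal F}\big(|S\cap F|-2p|F|\big)\le\log|\mathcal F|,\qquad \mathbb E\max_{F\in\mathcal F}\big(\tfrac p2|F|-|S\cap F|\big)\le\log|\mathcal F| .$$

## 4 DE-ANONYMIZABILITY IN GENERAL GRAPHS

In this section, $\varepsilon,t,s_1,s_2\in(0,1]$ satisfy
$$s_1s_2\ \ge\ C\varepsilon^{-12}\,t\log(e/t),\tag{1}$$
where $C$ is a sufficiently large absolute constant. Put $k=\lceil10^{10}\varepsilon^{-5}\rceil$. In particular, $2k^2t\le s_1s_2$. The lists and scores below commute with relabeling, so we analyze them with $\sigma_0$ equal to the identity.

### 4.1 Candidate Matchings from Small Orbits

For $W\subseteq V$ and a graph $R$, let $R[W]$ be the set of edges inside $W$, and let $R^W=R\setminus R[W]$. Let $\mathrm{Aut}_W(R)$ be the group of automorphisms of $R$ that fix every node of $W$. It depends only on $W$ and $R^W$.

**Definition 4.1 (Candidates).** Graphs $R_1,\dots,R_{2k}$ *pin* $W$ if there is a chain $\emptyset=W_0\subseteq\dots\subseteq W_{2k}=W$ such that every node of $W_j\setminus W_{j-1}$ has an orbit of size at most $k$ under $\mathrm{Aut}_{W_{j-1}}(R_j)$.

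The list $\mathcal L(F_1,F_2,L)$ consists of all restrictions $\pi|_W$, where $\pi$ is a permutation and $W$ is pinned by graphs satisfying
$$R_j\subseteq F_1,\qquad \pi R_j\subseteq F_2,\qquad \sum_j|R_j|\le L .$$

**Proposition 4.2.** *The deterministic list $\mathcal L^*=\mathcal L(E,E,16k^2m)$ satisfies*
$$|\mathcal L^*|\le(e/t)^{32k^2m}(3k^2)^n .$$

*Proof.* Put $L=16k^2m$. The number of sequences $(R_j)$ is at most
$$\sum_{i\le L}\binom{2k|E|}{i}\le t^{-L}(1+t)^{2k|E|}\le(e/t)^L .$$
The same bound holds for the image sequences $(\pi R_j)$. There are at most $(2k+1)^n$ chains.

Fix these data. Two permutations that agree on $W_{j-1}$ and give the same image of $R_j$ differ by an element of $\mathrm{Aut}_{W_{j-1}}(R_j)$. Once $\pi|_{W_{j-1}}$ is chosen, each node of $W_j\setminus W_{j-1}$ therefore has at most $k$ possible images. This leaves at most $k^n$ restrictions. □

### 4.2 Learning from Large Orbits

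Let $o_W(R)$ be the number of orbits of $\mathrm{Aut}_W(R)$ on the nodes of $V\setminus W$. Let $o'_W(R)$ be its number of orbits on the edges of $R^W$. For fixed $W$, define
$$\alpha(W)=\frac{\mathbb E\,o_W(S)}{n},\qquad \beta(W)=\frac{\mathbb E\,o'_W(U)}{km},\qquad S\sim E(t),\quad U\sim E(kt).$$
Here and in Section 4.3 we assume $m>0$.

For laws $P,Q$ on graphs, put
$$\rho_W(P,Q)=\min_{X\sim P,\ Y\sim Q}\ \mathbb E\min_\gamma|\gamma X\triangle Y| .$$
The outer minimum is over couplings, and $\gamma$ ranges over permutations fixing $W$ pointwise. This transport distance satisfies the triangle inequality and is jointly convex.

The next proposition is the key step. If samples have few edge orbits, subsampling one observed graph imitates drawing a fresh sample of $G$, up to relabeling outside $W$.

**Proposition 4.3.** *Suppose $\eta=\beta(W)+1/k\le1/2$. If $kt\le s\le1$ and $A\sim E^W(s)$, then*
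$$\mathbb E\,\rho_W\big(A(t/s),\,E^W(t)\big)\le11\eta^{1/3}m .$$

The proof is in Part B of the technical report. We now show that the attacker's list contains a correct candidate to which it applies.

**Proposition 4.4.** *Suppose $m\ge\varepsilon n/2$. With probability at least $1-3\varepsilon/8$, there is a set $W$ such that $\mathrm{id}_W\in\mathcal L(G_1,G_2,4k^2m)$ and*
$$\alpha(W)+\beta(W)\le\frac{32}{\varepsilon^2k}.\tag{2}$$

*Proof.* Take independent samples $S_j\sim E(t)$ and $U_j\sim E(kt)$ for $1\le j\le k$. Their rates sum to at most $2k^2t\le s_1s_2$, so we can couple them to lie inside $G_1\cap G_2$. By Lemma 3.4(a), their total size exceeds $4k^2m$ with probability at most $2e^{-k^2m/4}\le\varepsilon/8$. Here we used $n\ge2$, and hence $m\ge\varepsilon$.

Start with $W_0=\emptyset$. Form $W_j$ by adding to $W_{j-1}$ all nodes whose orbit has size at most $k$ under $\mathrm{Aut}_{W_{j-1}}(S_j)$ or under $\mathrm{Aut}_{W_{j-1}}(U_j)$. Fixing more nodes only shrinks orbits. Thus $S_1,U_1,\dots,S_k,U_k$ pin each $W_j$.

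Nodes outside $W_j$ have large orbits, so
$$o_{W_{j-1}}(S_j)\le|W_j\setminus W_{j-1}|+n/k .$$
An edge of $U_j$ with an endpoint outside $W_j$ has an orbit of size greater than $k/2$. With $F_j=E[W_j]\setminus E[W_{j-1}]$, this gives
$$o'_{W_{j-1}}(U_j)\le2|U_j|/k+|U_j\cap F_j| .$$
Given $W_{j-1}$, there are at most $2^n$ possible sets $F_j$. Lemma 3.4(c) yields $\mathbb E|U_j\cap F_j|\le2kt\,\mathbb E|F_j|+n$.

The samples $S_j,U_j$ are independent of $W_{j-1}$. The sets $F_j$ are disjoint, as are the sets $W_j\setminus W_{j-1}$. Summing gives
$$\mathbb E\,\frac1k\sum_{j=1}^k\big(\alpha(W_{j-1})+\beta(W_{j-1})\big)\le\frac6k+\frac n{km}\le\frac8{\varepsilon k}.$$
By Markov's inequality, some $W_{j-1}$ satisfies (2) with probability at least $1-\varepsilon/4$. □

### 4.3 Testing a Candidate

Let $c:W\to W'$ be a bijection between node sets. Our first score tests the edges inside $W$:
$$a(c)=\frac tm\left(\frac{|G_1[W]|}{s_1}+\frac{|G_2[W']|}{s_2}-\frac{2\,|c(G_1[W])\cap G_2|}{s_1s_2}\right).$$

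The other edges matter too. For example, two identical communities may be distinguishable only through the unpinned nodes attached to them. Define
$$\kappa_c(S,S')=\min_{R,\ \pi}\left(\frac{|S\triangle R|+|\pi R\triangle S'|}{m}+\frac{o_W(R)}n\right),$$
where $R$ is any graph on $V$ and $\pi$ is any permutation extending $c$. Let $\mathcal T_c(P,Q)$ be the minimum of $\mathbb E\kappa_c(S,S')$ over couplings of $P$ and $Q$. Our second score is
$$b(c)=\mathcal T_c\big(G_1^W(t/s_1),\,G_2^{W'}(t/s_2)\big).$$

For fixed $c$, let $\bar a(c)$ and $\bar b(c)$ be the expectations of these scores. They are deterministic functions of $c$. Directly,
$$\bar a(c)=|c(E[W])\triangle E[W']|\,/\,|E| .\tag{3}$$

**Proposition 4.5.** *If $W$ satisfies (2), then $\bar a(\mathrm{id}_W)=0$ and $\bar b(\mathrm{id}_W)\le\varepsilon/24$.*

*Proof.* The first claim follows from (3). Given $G_1,G_2$, draw $R\sim E^W(t)$. Couple it optimally for $\rho_W$ to both $S\sim G_1^W(t/s_1)$ and $S'\sim G_2^W(t/s_2)$. Choose $\gamma,\gamma'$ fixing $W$ pointwise to minimize $|\gamma S\triangle R|$ and $|\gamma'R\triangle S'|$.

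In the definition of $\kappa$, use the graph $\gamma^{-1}R$ and the permutation $\gamma'\gamma$. Since $o_W(\gamma^{-1}R)=o_W(R)$, Proposition 4.3 gives
$$\bar b(\mathrm{id}_W)\le\frac{32}{\varepsilon^2k}+22\left(\frac{33}{\varepsilon^2k}\right)^{1/3}\le\frac\varepsilon{24}.\qquad\square$$

False candidates may also have small scores. Each such candidate extends to a symmetry, and this lets the attacker hedge against all of them.

**Proposition 4.6.** *Let $\mathcal C$ be a nonempty family of candidates with $\bar a(c),\bar b(c)\le\varepsilon/2$. Then*
$$\max_{X\text{ doubly stochastic}}\ \min_{c\in\mathcal C}\ \langle X,P_c\rangle\ \ge\ \mathrm{Orb}_\varepsilon(G,t)-\varepsilon n/2 .$$

*Proof.* Fix $c:W\to W'$ in $\mathcal C$. Average the optimal couplings in $b(c)$ over $G_1,G_2$. This produces $S^W\sim E^W(t)$, $S'^{W'}\sim E^{W'}(t)$, a graph $R$ and an extension $\pi$ of $c$, with
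$$\mathbb E\big(|S^W\triangle R|+|\pi R\triangle S'^{W'}|\big)\le\varepsilon m/2,\qquad \mathbb E\,o_W(R)\le\varepsilon n/2 .$$

Independently sample $E[W]$ and $E[W']$ at rate $t$, using the same coin for $f$ and $cf$ whenever both are edges. This completes the two graphs to $S,S'\sim E(t)$. By (3), the new parts disagree under $c$ on at most $\varepsilon m/2$ edges in expectation.

Given everything so far, draw $\gamma$ uniformly from $\mathrm{Aut}_W(R)$ and put $\pi_c=\pi\gamma$. This permutation extends $c$ and maps $R$ to $\pi R$. Hence $(S,S',\pi_c)$ is a $(t,\varepsilon)$-symmetry.

Average $P_{\pi_c}$ over $\gamma$. The result is $P_c+Q$, where $Q$ vanishes on the rows of $W$. In any other row $v$, its entries are at most the reciprocal of the orbit size of $v$. Thus $h(Q)\le o_W(R)$. By convexity,
$$\mathbb E[P_{\pi_c}\mid S]=P_c+Q_c(S),\qquad \mathbb E\,h(Q_c(S))\le\varepsilon n/2 .$$

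Now mix these symmetries according to any distribution $(p_c)$ on $\mathcal C$. The law of $S$ is the same for every $c$, so $c$ is independent of $S$. Subadditivity gives
$$\mathrm{Orb}_\varepsilon(G,t)\le h\Big(\sum_cp_cP_c\Big)+\varepsilon n/2 .$$
By the minimax theorem, $\min_p h(\sum_cp_cP_c)=\max_X\min_c\langle X,P_c\rangle$. □

### 4.4 Main Result

**Algorithm 1: The model-free attack $\mathcal A^*$**

*Input:* the two observed graphs and $s_1,s_2,t,\varepsilon$.

1. Set $\hat m=t|G_1|/s_1$.
2. Form the list $\mathcal L(G_1,G_2,8k^2\hat m)$.
3. Accept each listed $c$ whose two scores, computed with $\hat m$ in place of $m$, are at most $\varepsilon/6$.
4. Choose any doubly stochastic $X$ that maximizes the minimum of $\langle X,P_c\rangle$ over accepted $c$.
5. Output a random permutation with mean matrix $X$.

If $\hat m=0$ or no candidate is accepted, output any permutation.

**Theorem 4.7.** *There is an absolute constant $C$ such that, whenever $\varepsilon,t,s_1,s_2\in(0,1]$ satisfy (1), every network $G$ on $n$ nodes has*
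$$\mathrm{acc}(\mathcal A^*,G)\ \ge\ \mathrm{Orb}_\varepsilon(G,t)-\varepsilon n-1\ \ge\ D_\varepsilon(G,t)-\varepsilon n-1 .$$
*Every attack $\mathcal A$, even one designed for $G$, has*
$$\mathrm{acc}(\mathcal A,G)\le\mathrm{Orb}_0(G,s_1)\le\mathrm{Orb}(G).$$

*Proof.* An attacker who knows $G$ learns nothing from $G_2$, so its accuracy is at most $D_0(G,s_1)$. Proposition 3.3 now gives every assertion except the first inequality.

Isolated nodes form one orbit, so Proposition 3.3(a) gives $\mathrm{Orb}_\varepsilon(G,t)\le2m+1$. The first inequality is therefore trivial if $m<\varepsilon n/2$. Assume $m\ge\varepsilon n/2$, and put $\mu=s_1s_2|E|$.

*Uniform concentration.* The cost $\kappa_c$ changes by at most $1/m$ when one edge of either argument changes. Changing one edge of $G_i$ affects its subsample with probability at most $t/s_i$. It therefore changes $b(c)$ by at most $1/(s_i|E|)$, and Lemma 3.4(a) applies to $b(c)$ with this $\mu$.

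The lemma also applies to $\hat m/m$ and to each of
$$\frac{|G_1[W]|}{s_1|E|},\qquad\frac{|G_2[W']|}{s_2|E|},\qquad\frac{|c(G_1[W])\cap G_2|}{\mu}.$$
The last numerator is a sum of independent indicators, since $c$ is injective and $G_1,G_2$ are independent.

Let $\mathcal E$ be the event that $|\hat m/m-1|\le1/2$ and
$$|a(c)-\bar a(c)|\le\varepsilon/24,\qquad |b(c)-\bar b(c)|\le\varepsilon/24\qquad\text{for all }c\in\mathcal L^* .$$
Taking $x=\varepsilon/96$ in the lemma gives
$$\mathbb P(\mathcal E\text{ fails})\le10|\mathcal L^*|\exp(-\varepsilon^2\mu/73728).$$
Proposition 4.2 and $n\le2m/\varepsilon$ give $\log|\mathcal L^*|\le33k^2m\log(e/t)$. Condition (1) gives $\varepsilon^2\mu\ge C\varepsilon^{-10}m\log(e/t)$. For large $C$, the failure probability is at most $10e^{-k^2m}\le\varepsilon/8$.

*Accepted candidates.* On $\mathcal E$, the attacker's list lies between $\mathcal L(G_1,G_2,4k^2m)$ and $\mathcal L^*$. Replacing $m$ by $\hat m$ multiplies each score by a factor in $[1/2,2]$. Every accepted candidate thus has
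$$\bar a(c),\ \bar b(c)\le\varepsilon/3+\varepsilon/24\le\varepsilon/2 .$$

With probability at least $1-\varepsilon/2$, both $\mathcal E$ and the conclusion of Proposition 4.4 hold. By Proposition 4.5, the resulting candidate $\mathrm{id}_W$ has $a,b\le\varepsilon/12$, so it is accepted. Proposition 4.6 then gives
$$\operatorname{tr}X\ \ge\ \langle X,P_{\mathrm{id}_W}\rangle\ \ge\ \mathrm{Orb}_\varepsilon(G,t)-\varepsilon n/2 .$$
The conditional accuracy is $\operatorname{tr}X$. The exceptional event costs at most another $\varepsilon n/2$. □

Averaging over $G$ bounds the prior-dependent quantity of [1].

**Corollary 4.8.** *Under (1), for every prior on $n$-node networks, the posterior matching matrix $M$ satisfies*
$$\mathbb E\,\mathrm{Orb}_\varepsilon(G,t)-\varepsilon n-1\ \le\ \mathbb E\,h(M)\ \le\ \mathbb E\,\mathrm{Orb}_0(G,s_1).$$
*The same attack achieves the lower bound for all priors.*

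The theorem also has a meaning for publishers. Suppose $\mathcal A^*$ has accuracy at most $xn$ on $G$. Then a publisher who knows $G$ can sample at rate $t$, edit an $\varepsilon$ fraction of the edges on average, and hold even a fully informed attacker to $(x+\varepsilon)n+1$.

## 5 TWO CASE STUDIES

### 5.1 Networks of Moderately Large Degree

At $t=1$, the invariant involves only approximate automorphisms:
$$\mathrm{Orb}_\varepsilon(G,1)=\min\{h(\mathbb EP_\pi):\ \mathbb E|\pi E\triangle E|\le\varepsilon|E|\}.$$
Under a degree condition, every sampled symmetry is of this kind.

**Proposition 5.1.** *Let $G$ have average degree $d>0$ and maximum degree $\Delta$, and let $\varepsilon>0$. If*
$$td\ge\frac{4\log(\Delta+1)}\varepsilon+\frac{2\log n}{\varepsilon^2d},$$
*then $\mathrm{Orb}_\varepsilon(G,t)\ge\mathrm{Orb}_{10\varepsilon}(G,1)$.*

*Proof.* Take a $(t,\varepsilon)$-symmetry and put $K=\{f\in S:\pi f\in E\}$. Then $\mathbb E|S\setminus K|\le\varepsilon m$. Call a component of $K$ small if it has at most $\varepsilon d$ nodes. Let $F$ consist of all edges of $G$ inside small components, together with the edges $f\in E$ inside large components for which $\pi f\in E$. Thus $K\subseteq F$.

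The set $F$ is determined by a rooted spanning forest of $K$ and the values of $\pi$ on large components. There are at most $(\Delta+1)^n$ forests. At most $n/(\varepsilon d)$ roots belong to large components, and each has at most $n$ images. Every other node of a large component has at most $\Delta$ images once its parent's image is known. Hence $F$ lies in a fixed family $\mathcal F$ with
$$\log|\mathcal F|\le2n\log(\Delta+1)+\frac{n\log n}{\varepsilon d}\le\varepsilon m .$$

Lemma 3.4(c), applied to the complements $E\setminus F$, gives $\mathbb E|E\setminus F|\le4\varepsilon|E|$. Small components contain at most $\varepsilon dn/2=\varepsilon|E|$ edges of $G$. So $\pi$ sends at most $5\varepsilon|E|$ edges to non-edges on average, and $\mathbb E|\pi E\triangle E|\le10\varepsilon|E|$. Finally, $h(\mathbb EP_\pi)\le\mathbb E\,h(\mathbb E[P_\pi\mid S])$. □

Choosing a constant $t$ that satisfies (1) gives the following.

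**Corollary 5.2.** *For fixed $\varepsilon,s_1,s_2\in(0,1]$, there are a constant $C'$ and an attack whose accuracy is at least $\mathrm{Orb}_{10\varepsilon}(G,1)-\varepsilon n-1$ on every network with*
$$d\ge C'\big(\log(\Delta+1)+\sqrt{\log n}\big).$$

For example, suppose also that every permutation moving $xn$ nodes has $|\pi E\triangle E|\ge\gamma x|E|$, for some $\gamma>0$. Then the accuracy is at least $(1-10\varepsilon/\gamma-\varepsilon)n-1$. For regular networks, degree of order $\sqrt{\log n}$ suffices, whereas a direct union bound over permutations asks for order $\log n$.

### 5.2 Networks That Separate Informed and Uninformed Attackers

Theorem 4.7 loses a logarithm in the rate and allows the benchmark's publisher some edits. Neither concession can be removed.

**Theorem 5.3.** *Fix $0<\varepsilon\le1/40$ and let $s_1=s_2=s>0$.*

*(a) Let $t$ be sufficiently small in terms of $\varepsilon$, and let $s^2\le(\varepsilon^2/40)\,t\log(1/t)$. For infinitely many $n$, every attack has accuracy at most $\varepsilon n$ on some $n$-node network with $\mathrm{Orb}_\varepsilon(G,t)\ge(1-37\varepsilon)n$.*

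*(b) Let $s<1$ and $t\in(0,1]$ be arbitrary. For infinitely many $n$, every attack has accuracy at most $\varepsilon n$ on some $n$-node network with $\mathrm{Orb}_0(G,t)\ge(1-21\varepsilon)n$.*

The construction divides the nodes into groups. Some pairs of groups are joined completely, and others by a single edge. The single edges identify individual nodes to an attacker who knows $G$. An uninformed attacker cannot reliably tell them from the remains of a sampled complete join. Part C of the technical report gives the proof.

## 6 CONCLUSIONS

For every network, the sampled orbit number bounds de-anonymizability from both sides, at different rates and tolerances. One attack achieves the lower bound without a network model. For small fixed tolerance and equal rates $s$, competing on all networks with an informed attacker at rate $t$ requires $s^2$ of order exactly $t\log(1/t)$.

We have not optimized the power of $\varepsilon$ or proved optimality for very unequal rates. We also leave open whether the attack can tolerate edits to its own input, and on which networks it can be made efficient.

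---

# Technical Report

## A PROOF OF LEMMA 3.4

For a Bernoulli$(p)$ variable $\xi$ and $|z|\le1$,
$$\log\mathbb Ee^{z(\xi-p)}\le p(e^z-1-z)\le pz^2 .$$
The Doob increments of $\phi$ have the form $(\xi_i-p_i)d_i$, where $d_i$ is predictable and $|d_i|\le\ell_i$. Therefore
$$\log\mathbb Ee^{\lambda(\phi-\mathbb E\phi)}\le\lambda^2\sum_ip_i\ell_i^2\qquad\text{if }|\lambda|\max\ell_i\le1.\tag{4}$$
Taking $\lambda=\pm x\mu/4$ proves (a).

For (b), we follow [19] and use the entropy inequality
$$\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^\psi .\tag{5}$$
With (4), it gives $\mathbb E_\nu\phi-\mathbb E_{B(p)}\phi\le\mathrm{KL}(\nu\|B(p))/\lambda+\lambda p|B|$ for every $1$-Lipschitz $\phi$. By Kantorovich–Rubinstein duality, the supremum of the left side is the least expected symmetric difference of a coupling.

For (c), every variable $Z_F$ inside either maximum has $\mathbb Ee^{Z_F}\le1$, because $e-1\le2$ and $1-1/e\ge1/2$. Jensen's inequality gives $\mathbb E\max_F Z_F\le\log\sum_F\mathbb Ee^{Z_F}\le\log|\mathcal F|$. □

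## B PROOF OF PROPOSITION 4.3

Put $F=E^W$, which we may assume nonempty. Let $m_0=t|F|\le m$ and $p=(k-1)t$. Note that $p\le kt\le1/k\le\eta$.

Draw $U\sim F(kt)$ and $S\sim U(1/k)$, and put $B=U\setminus S$. Then $S\sim F(t)$ and $B\sim F(p)$. Let $T$ be the isomorphism type of $S$ under permutations fixing $W$ pointwise. Given $(U,T)$, draw an independent copy $S'$ of $S$. Define
$$K=S\cap S',\qquad Y=S'\setminus S\subseteq B,\qquad J=\mathbb E|K| .$$
We show that $K$ is small and that, given $B$, the set $Y$ is close to an independent subsample of $B$.

**Step 1: the overlap.** We have $J=\sum_{f\in F}\mathbb E\big[\mathbb P(f\in S\mid U,T)^2\big]$. This can only increase if we condition on finer information, namely $U$ and the orbit of the set $S$ under $\mathrm{Aut}_W(U)$.

Given that information, $S$ is uniform on its orbit. An edge in an edge orbit $O$ of $U$ then belongs to $S$ with probability $|S\cap O|/|O|$. Hence
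$$J\le\mathbb E\sum_O\frac{|S\cap O|^2}{|O|}\le\mathbb E\sum_O\Big(\frac{|O|}{k^2}+\frac1k\Big)\le\frac mk+\beta(W)m=\eta m.\tag{6}$$

**Step 2: the entropy of $Y$.** Write $H$ for entropy and $I$ for mutual information. The tuples $(S,B,S')$ and $(B,Y,K,S)$ determine each other. Also, $T$ is determined by $S$, and by $S'=Y\cup K$. Expanding the joint entropy in two orders gives
$$H(S,B)+H(S\mid U,T)\le H(B)+H(Y\mid B)+H(K)+H(S\mid K,T).$$
Because $T$ is a function of $S$,
$$H(S\mid K,T)-H(S\mid U,T)\le I(S;U\mid K,T)\le I(S;U\mid K)=H(S\mid K)-H(S\mid U,K).$$
Combining the two inequalities,
$$\begin{aligned}H(Y\mid B)&\ge H(S\mid U,K)-H(K\mid S)-I(S;B)\\&\ge H(S\mid U)-H(K\mid U)-H(K\mid S)-I(S;B).\end{aligned}\tag{7}$$
For each edge, membership in $S$ and in $B$ are disjoint events of probabilities $t$ and $p$. Bounding relative entropy by $\chi^2$-divergence gives
$$I(S;B)\le\frac{|F|\,tp}{(1-t)(1-p)}\le2\eta m .$$

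Let $H_2$ be the binary entropy function, and put
$$g(x,y)=xH_2(y/x)=x\log x-y\log y-(x-y)\log(x-y).$$
This is increasing in $x$. For any random sets $X\subseteq Z$, with $\tau=\mathbb E|X|/\mathbb E|Z|$,
$$g(\mathbb E|Z|,\mathbb E|X|)-H(X\mid Z)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Z)\,\|\,Z(\tau)\big)\ge0.\tag{8}$$
Put $u=\mathbb E|U|=km_0$. Then $H(S\mid U)=g(u,m_0)$, while (8) gives $H(K\mid U)\le g(u,J)$ and $H(K\mid S)\le g(m_0,J)$.

Now let $\tau=(m_0-J)/(u-m_0)$ and $\Lambda=\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid B)\,\|\,B(\tau))$. By (7), (8) and $J\le m_0$,
$$\begin{aligned}\Lambda&=g(u-m_0,m_0-J)-H(Y\mid B)\\&\le g(u-J,m_0-J)+g(u,J)-g(u,m_0)+g(m_0,J)+2\eta m\\&=2g(m_0,J)+2\eta m .\end{aligned}$$
The last equality follows by expanding $g$. By (6), $g(m_0,J)\le mH_2(\eta)$, and $H_2(\eta)\le\eta\log(e/\eta)\le2\eta^{2/3}$. Thus $\Lambda\le6\eta^{2/3}m$.

**Step 3: transport.** Given $B$, consider the chain of laws
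$$F(t),\quad \mathrm{law}(S\mid B),\quad \mathrm{law}(Y\mid B),\quad B(\tau),\quad B\big(\tfrac1{k-1}\big).$$
We bound the four expected $\rho_W$-distances in order.

1. The second law is $(F\setminus B)(t/(1-p))$. Coupling edge by edge costs $2pm_0\le2\eta m$ on average.
2. The graph $S$ has the same type as $S'=Y\cup K$, so the next distance is at most $J$.
3. Lemma 3.4(b), with $\lambda=\eta^{1/3}$, bounds the third by $\Lambda/\lambda+\lambda m\le7\eta^{1/3}m$.
4. The monotone coupling bounds the last by $\mathbb E|B|\,\big(\tfrac1{k-1}-\tau\big)=J$.

Their sum is at most $11\eta^{1/3}m$.

Finally, generate $B$ from $A\sim F(s)$ by sampling at rate $p/s$. Given $A$, the average of the laws $B(1/(k-1))$ is $A(t/s)$. Convexity of $\rho_W$ completes the proof. □

## C PROOF OF THEOREM 5.3

Fix an integer $\ell\ge2$ and a number $r\ge1$. Divide $n=\ell N$ nodes into $N$ groups of size $\ell$, and let $N\to\infty$ with the other parameters fixed. Call each pair of distinct groups a *cell*, and put $q=2\ell/(\varepsilon tN)$. Independently, each cell receives:

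- one uniformly chosen edge, called a *marker*, with probability $q$;
- all $\ell^2$ edges, with probability $rq/\ell^2$;
- no edge otherwise.

The expected number of markers is $\omega=q\binom N2=(n-\ell)/(\varepsilon t)$.

**Step 1: three properties of the network.** With probability tending to one:

(i) $|E|\le2(1+r)\omega$;

(ii) every node set $Z$ meets at least $|Z|\omega/(2n)-n$ markers;

(iii) every permutation $\pi$ has fewer than $3n$ markers $f$ with $\pi f\in E\setminus\{f\}$.

Property (i) follows from Chebyshev's inequality. For (ii), the count $X$ is a sum of independent indicators with mean at least $|Z|\omega/n$. Since $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, it fails for a given $Z$ with probability at most $e^{-n}$. There are only $2^n$ sets.

For (iii), fix $\pi$. Join two distinct cells if $\pi$ maps a node pair of one into the other. This graph on cells has maximum degree at most $2\ell^2$. A marker counted in (iii) lies in a nonempty cell with a nonempty neighbor. Failure therefore gives a set of $j\ge3n$ nonempty cells that induces no isolated vertex.

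Such a set has a dominating subset of size $\lfloor j/2\rfloor$: take the smaller color class of a spanning forest and enlarge it. The number of possible sets is thus at most
$$(2eN^2/j)^{j/2}\,2^{(2\ell^2+1)j/2}.$$
Each cell is nonempty with probability $O(1/N)$. The failure probability for $\pi$ is at most $\sum_{j\ge3n}(C_1/j)^{j/2}=o(1/n!)$, where $C_1$ does not depend on $N$. A union bound proves (iii).

**Step 2: the sampled orbit number.** Fix $G$ satisfying (i)–(iii). Take a $(t,\delta)$-symmetry, and let $Z$ be the set of nodes moved by $\pi$. By (ii) and Lemma 3.4(c), the expected number of markers in $S$ that meet $Z$ is at least
$$\frac{t\omega\,\mathbb E|Z|}{4n}-\frac{3n}2 .$$
Each such marker is sent to a non-edge, is sent to another edge, or has its endpoints exchanged. These cases contribute at most $\delta m$, $3n$ and $n/2$ in expectation. Using (i), for large $N$ we obtain $\mathbb E|Z|/n\le8(1+r)\delta+21\varepsilon$. Since $h$ is at least the trace,
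$$\mathrm{Orb}_\delta(G,t)\ge\big(1-8(1+r)\delta-21\varepsilon\big)n.\tag{9}$$

**Step 3: an arbitrary attack.** Let $G$ be random again, and tell the attacker the group of every published node. After relabeling, $\sigma_0$ is a product of $N$ independent uniform permutations of $\ell$ points. Given $\sigma_0$, the observations in different cells are independent.

Within a cell, the probability of an outcome depends on $\sigma_0$ only when each graph shows exactly one edge. Put $w=(1-s)^{2\ell^2-2}$. The probability of seeing the pair $(f,f')$ is
$$\frac{qs^2}{\ell^2}\big(rw+\mathbb 1\{\sigma_0f=f'\}\big).$$
Replacing the indicator by $\ell^{-2}$ gives a reference law that does not depend on $\sigma_0$. The $\chi^2$-divergence from it is
$$\frac{qs^2}{\ell^2}\cdot\frac{\ell^2-1}{rw+\ell^{-2}}\le\frac{qs^2}{rw}.$$
Summing over cells, the mutual information between $\sigma_0$ and the observations is at most $\omega s^2/(rw)\le ns^2/(\varepsilon trw)$.

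If the guess were independent of $\sigma_0$, its number $X$ of correct matches would satisfy
$$\mathbb E\,\ell^X\le\Big(\sum_{j\ge0}\frac{(\ell-1)^j}{j!}\Big)^N\le e^n .$$
Indeed, for a fixed guess, the expected number of correctly matched $j$-subsets of one group is at most $1/j!$. Applying (5) with $\psi=X\log\ell$ now gives
$$\frac{\mathbb E_G\,\mathrm{acc}(\mathcal A,G)}n\le\frac1{\log\ell}\Big(1+\frac{s^2}{\varepsilon trw}\Big).\tag{10}$$

**Step 4: the parameters.** For (a), take $r=1$ and $\ell=\lceil t^{-1/5}\rceil$. For small $t$ we have $w\ge1-2\ell^2s\ge1/2$. The right side of (10) is then at most $5/\log(1/t)+\varepsilon/4\le\varepsilon/2$. Use $\delta=\varepsilon$ in (9).

For (b), take $\ell=\lceil e^{4/\varepsilon}\rceil$ and $r\ge\max\{1,s^2/(\varepsilon tw)\}$. Again the right side of (10) is at most $\varepsilon/2$. Use $\delta=0$ in (9).

In both cases, Markov's inequality gives $\mathrm{acc}(\mathcal A,G)\le\varepsilon n$ with probability at least $1/2$. For large $N$, some such network also satisfies (i)–(iii), and hence (9). □
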